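\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\name}[1]{\textnormal{\textsc{#1}}}
\newcommand{\dem}{\name{Dem}}
\newcommand{\rel}{\name{Rel}}
\newcommand{\fail}{\name{Fail}}
\newcommand{\minrep}{\name{MinRep}}
\newcommand{\maxrep}{\name{MaxRep}}
\newcommand{\minen}{\name{MinEnergy}}
\newcommand{\maxen}{\name{MaxEnergy}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs of the Dispersion and Approximation Bounds\\
for Fractional Service Allocation in Unreliable Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
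A service is replicated on $m$ identical machines that fail independently, and enough of its
instances must survive with a prescribed probability. Loads may be fractional, and a load $a$ costs
energy $a^\alpha$, with $\alpha\ge2$. For $m$ above an explicit threshold, Beaumont, Duchon and
Renaud-Goud exhibited a homogeneous allocation whose energy is asymptotically optimal. They also
bounded the dispersion of every valid allocation that consumes no more than this one. Their proofs
rest on the inequalities of Hoeffding and Chernoff.

We show that the dispersion theorem needs no concentration inequality. A first-moment argument of a
few lines proves it with a better constant, even when failures are correlated. For independent
failures, the same starting point and one classical lemma, which we prove, give the approximation
ratios with their original constants.

\medskip
\noindent\textbf{Key-words:} Cloud, reliability, energy, approximation, first moment
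\end{abstract}

\section{Introduction}

\subsection{Replication and Energy in Unreliable Clouds}

This paper revisits the energy cost of keeping a service alive on machines that may crash. A Cloud
provider who has promised a number of running instances must start more of them than promised, and
must decide how to spread them. Since the consumption of a machine is a convex function of its load,
an even spread is the natural candidate. It is not always optimal, and merely evaluating the
reliability of a given allocation is $\#P$-hard~\cite{BEL,LDH}.

Beaumont, Duchon and Renaud-Goud~\cite{BDR} showed that an even spread is nevertheless close to
optimal, in two senses. First, it achieves explicit approximation ratios for the number of instances
and for the energy, and the energy ratio tends to $1$ as the platform grows
\cite[Sections~2.1--2.3]{BDR}. Second, a valid allocation that does at least as well in energy has
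bounded dispersion \cite[Theorem~1]{BDR}. Both results are derived from Hoeffding's
inequality~\cite{Hoeffding}, and the first also uses Chernoff's bound~\cite{Chernoff}. We know of no
other proof of them. The follow-up work~\cite{BER} adds memory constraints and turns to a Gaussian
approximation.

The same reliability constraint has been studied in distributed storage, where pieces of a coded
file play the role of instances. Leong, Dimakis and Ho~\cite{LDH} and Ntranos, Caire and
Dimakis~\cite{NCD} use Markov's inequality there to show that a small storage budget rules out high
reliability. Our main observation is that a bound of this elementary kind already implies the
dispersion theorem of~\cite{BDR}. We also reprove the approximation ratios, so that both results are
covered for all their parameter values. No proof below relies on a cited result.

\subsection{Notations}

We keep the fractional model of~\cite{BDR}. There are $m$ machines, each of which survives the time
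period with probability $p=1-\fail\in(0,1)$. Let $X_j$ be $1$ if machine $j$ survives and $0$
otherwise. Unless we say otherwise, the $X_j$ are independent. An \emph{allocation} is a vector
$\A=(\A_1,\dots,\A_m)$ of non-negative reals. For a fixed real $\alpha\ge2$, its number of
instances, its energy and its number of surviving instances are
\[
T=\sum_j\A_j,\qquad E=\sum_j\A_j^\alpha,\qquad S=\sum_j\A_jX_j .
\]
Given a demand $\dem>0$ and a tolerance $\rel\in(0,1)$, the allocation is \emph{valid} if
$\PP(S\ge\dem)\ge1-\rel$. We set
\[
K=\tfrac12\ln\frac1{\rel},\qquad K'=\tfrac12\ln\frac1{1-\rel}.
\]
The four bounds of~\cite{BDR} can then be written as
\begin{align*}
\minrep&=\frac{\dem}{p+\sqrt{K'}},&
\minen&=m\left(\frac{\dem}{pm+\sqrt{K'm}}\right)^{\alpha},\\
\maxrep&=\frac{\dem}{p-\sqrt{K/m}},&
\maxen&=m\left(\frac{\maxrep}{m}\right)^{\alpha}.
\end{align*}
The last two make sense only for $m>K/p^2$, a condition left implicit in~\cite{BDR}.

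We write $\|\cdot\|$ for the Euclidean norm and $\one=(1,\dots,1)$. The convexity of $x^2$ and of
$x^{\alpha/2}$ gives the usual ordering of means,
\begin{equation}\label{eq.means}
\frac Tm\;\le\;\frac{\|\A\|}{\sqrt m}\;\le\;\left(\frac Em\right)^{1/\alpha}.
\end{equation}

\subsection{Methodology}

We condition on the success of the service, and ask how much this changes the survival probability
of each machine.

For the dispersion theorem, the obvious answer is enough: discarding an event of probability at most
$\rel$ raises a probability by at most $\rel$. This is a form of the Markov argument
of~\cite{LDH,NCD}. It replaces Hoeffding's inequality, and with it the independence assumption and
the necessary condition mixing $\sum\A_j$ and $\sum\A_j^2$ on which the proof in~\cite{BDR} is
built.

For the approximation ratios, we also need the Euclidean norm of the change. A single estimate,
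Lemma~\ref{lem}, gives the energy lower bound when we condition on success and the upper bound when
we condition on failure. This lemma is classical. It is the version for biased bits of the level-one
inequality of Talagrand~\cite{Talagrand} and Chang~\cite{Chang}. Our proof follows the entropy
proofs of Impagliazzo, Moore and Russell~\cite{IMR} and of Hambardzumyan and Li~\cite{HL}, and the
use of conditional laws to bound deviations goes back to Csisz\'ar~\cite{Csiszar} and
Marton~\cite{Marton}. The lemma is a dual form of the tail bounds quoted in~\cite{BDR}, so the gain
for the ratios is more modest: the argument is self-contained, and has no auxiliary parameter to
optimize.

\subsection{Motivating example}

Take $m=3$, $p=0.9$, $\dem=2$ and $\A=(2,1,1)$. The service succeeds when the first machine survives
or when both others do. This has probability $0.981$, so $\A$ is valid for $\rel=0.019$. Given
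success, the three machines survive with probabilities close to $0.917$, $0.908$ and $0.908$. All
three are below $p+\rel=0.919$, as one can tell without looking at $\A$. The bound $\minrep$ only
requires them to be below $p+\sqrt{K'}\approx0.998$.

\subsection{Outline of the Paper}

Section~\ref{sec.fixed} deals with a fixed set of machines. The proof of the dispersion theorem
consists of \eqref{eq.means}, Section~\ref{sec.rep} and Section~\ref{sec.disp}. The rest of
Section~\ref{sec.fixed} establishes the approximation ratios. Section~\ref{sec.shutdown} records
the consequence when machines may be switched off.

\section{Fractional \textsc{Min-Energy-No-Shutdown}}
\label{sec.fixed}

\subsection{Lower bounds}

\subsubsection{Number of instances}
\label{sec.rep}

Let $\A$ be valid, let $G$ be the event $\{S\ge\dem\}$, and let $q_j=\PP(X_j=1\mid G)$. Averaging
$S$ over $G$ gives
\begin{equation}\label{eq.key}
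\dem\;\le\;\EE(S\mid G)\;=\;\sum_jq_j\A_j .
\end{equation}
Moreover $p\ge q_j\,\PP(G)\ge q_j(1-\rel)\ge q_j-\rel$, so that \eqref{eq.key} yields
$\dem\le(p+\rel)\,T$. Finally $\rel\le\sqrt{K'}$, because $4s(1-s)\le1$ implies
\[
K'=\int_0^{\rel}\frac{ds}{2(1-s)}\;\ge\;\int_0^{\rel}2s\,ds=\rel^2 .
\]
Hence every valid allocation satisfies
\begin{equation}\label{eq.rep}
T\;\ge\;\frac{\dem}{p+\rel}\;\ge\;\minrep .
\end{equation}
The only property of the failures that we have used is $\PP(X_j=1)\le p$ for each $j$.

\subsubsection{Energy}
\label{sec.energy}

With independent failures, the conditional survival probabilities cannot all move far at once.

\begin{lemma}\label{lem}
Let $H\subseteq\{0,1\}^m$ be a non-empty set of outcomes of $X=(X_1,\dots,X_m)$, where the $X_j$ are
independent with mean $p$, and let $q_j=\PP(X_j=1\mid H)$. Then
\[
\|q-p\one\|^2\le\tfrac12\ln\frac1{\PP(H)} .
\]
\end{lemma}

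\begin{proof}
The product $Q(x)=\prod_j\PP(X_j=x_j\mid H)$ is a probability distribution on $\{0,1\}^m$, and it is
positive on $H$. The ratio $Z(x)=Q(x)/\PP(X=x)$ satisfies $\EE(Z\mid H)=Q(H)/\PP(H)\le1/\PP(H)$. By
the concavity of the logarithm, and then by independence,
\[
\ln\frac1{\PP(H)}\;\ge\;\EE(\ln Z\mid H)
=\sum_j\left(q_j\ln\frac{q_j}p+(1-q_j)\ln\frac{1-q_j}{1-p}\right)
=\sum_j\int_p^{q_j}\frac{q_j-s}{s(1-s)}\,ds ,
\]
where $0\ln0=0$. Since $4s(1-s)\le1$, the $j$-th integral is at least
$\int_p^{q_j}4(q_j-s)\,ds=2(q_j-p)^2$, whether $q_j\ge p$ or $q_j<p$.
\end{proof}

For a valid allocation, the lemma with $H=G$ gives $\|q-p\one\|\le\sqrt{K'}$, and therefore
$\|q\|\le p\sqrt m+\sqrt{K'}$. By \eqref{eq.key}, the Cauchy--Schwarz inequality and
\eqref{eq.means},
\[
\dem\;\le\;\|q\|\,\|\A\|\;\le\;\bigl(pm+\sqrt{K'm}\bigr)\left(\frac Em\right)^{1/\alpha}.
\]
This says exactly that $E\ge\minen$.

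\subsection{Upper bound -- \textit{Homogeneous}}
\label{sec.upper}

Assume $m>K/p^2$ and give each machine the load $\maxrep/m$, so that $T=\maxrep$ and $E=\maxen$. We
now condition on the failure event $H=\{S<\dem\}$, which contains the outcome where all machines
crash. By symmetry, the probabilities $\PP(X_j=1\mid H)$ have a common value $r$. Since
$r\,\maxrep=\EE(S\mid H)<\dem$, we have $r<p-\sqrt{K/m}$, and Lemma~\ref{lem} gives
\[
\ln\frac1{\PP(H)}\;\ge\;2m(p-r)^2\;>\;2K=\ln\frac1{\rel}.
\]
Hence $\PP(H)<\rel$, and the allocation is valid.

\subsection{Comparison}

Dividing the upper bounds by the lower bounds, we recover the guarantees of
\cite[Section~2.3]{BDR}.

\begin{theorem}\label{th.ratio}
Let failures be independent, and let $\alpha\ge2$ and $0<\rel<1$. Every valid allocation has
$T\ge\minrep$ and $E\ge\minen$. If $m>K/p^2$, the fractional allocation $\A_j=\maxrep/m$ is valid,
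and its approximation ratios for the number of instances and for the energy are at most
\[
\frac{\maxrep}{\minrep}=\frac{p+\sqrt{K'}}{p-\sqrt{K/m}}
\qquad\text{and}\qquad
\frac{\maxen}{\minen}=\left(\frac{p+\sqrt{K'/m}}{p-\sqrt{K/m}}\right)^{\alpha}.
\]
For fixed $p$, $\rel$ and $\alpha$, the energy ratio tends to $1$ as $m\to\infty$.
\end{theorem}

With these exact constants, an exponential estimate cannot be avoided. Indeed, the validity claim
for $\rel=e^{-2m\varepsilon^2}$, with $0<\varepsilon<p$, is itself the tail bound
$\PP(\sum_jX_j<(p-\varepsilon)m)\le e^{-2m\varepsilon^2}$.

\begin{remark}
For asymptotic optimality alone, a variance is enough, as in Cantelli's inequality. In the setting
of Lemma~\ref{lem}, put $u=q-p\one$, $h=\PP(H)$ and $\sigma^2=p(1-p)$. The covariance of
$\sum_ju_jX_j$ with the indicator of $H$ is $h\|u\|^2$, and their variances are $\sigma^2\|u\|^2$
and $h(1-h)$. Cauchy--Schwarz thus gives $\|u\|^2\le\sigma^2(1-h)/h$. With this in place of the
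lemma, Sections~\ref{sec.energy} and~\ref{sec.upper} apply with $K'$ replaced by
$\sigma^2\rel/(1-\rel)$ and $K$ by $\sigma^2(1-\rel)/\rel$. The homogeneous load and the threshold
on $m$ change, and the energy ratio still tends to $1$. When $\rel\le1/2$, this also proves
$E\ge\minen$ with its original constant, since $\sigma^2\rel/(1-\rel)\le\rel/2\le K'$.
\end{remark}

\subsection{How uneven can a low-energy allocation be?}
\label{sec.disp}

Two measures of dispersion appear in~\cite{BDR}:
\[
V=\frac{\sum_j\A_j^\alpha}m-\left(\frac{\sum_j\A_j}m\right)^{\alpha},
\qquad
V'=\frac{\sum_j\A_j^\alpha}m-\left(\frac{\sum_j\A_j^2}m\right)^{\alpha/2}.
\]
The statement of \cite[Theorem~1]{BDR} defines $V'$ and displays a bound on $V$, while its proof
ends with the same bound on $V'$. We prove it for both. The bound in question is the last member
below.

\begin{theorem}\label{th.disp}
Let $\alpha\ge2$, $0<\rel<1$ and $m>K/p^2$. Suppose that each machine survives with probability at
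most $p$, with arbitrary dependence between machines. Then every valid allocation with
$E\le\maxen$ satisfies
\begin{align*}
m^\alpha V'\;\le\;m^\alpha V
&\;\le\;\left(\frac{\dem}{p-\sqrt{K/m}}\right)^{\alpha}-\left(\frac{\dem}{p+\rel}\right)^{\alpha}\\
&\;\le\;\left(\frac{\dem}{p-\sqrt{K/m}}\right)^{\alpha}-\left(\frac{\dem}{p+\sqrt{K'}}\right)^{\alpha}.
\end{align*}
\end{theorem}

\begin{proof}
The first inequality of \eqref{eq.means} gives $V'\le V$. By definition,
$m^\alpha V=m^{\alpha-1}E-T^\alpha$. The hypothesis on the energy reads
$m^{\alpha-1}E\le\maxrep^\alpha$, and \eqref{eq.rep} provides the two lower bounds on $T$.
\end{proof}

When failures are independent with survival probability $p$, Section~\ref{sec.upper} shows that
every energy-optimal allocation has $E\le\maxen$, so the theorem applies to it. With correlated
failures, $E\le\maxen$ remains a hypothesis to be checked.

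\section{Fractional \textsc{Min-Energy}}
\label{sec.shutdown}

We return to independent failures, and let the provider choose the number $k\le m$ of running
machines, each of which has a static cost $E_{\mathrm{stat}}$. Assume $m>K/p^2$. Applying
Theorem~\ref{th.ratio} to each integer $k$ shows that the optimal total energy lies between
\[
\min_{1\le k\le m}k\left[E_{\mathrm{stat}}+\left(\frac{\dem}{pk+\sqrt{K'k}}\right)^{\alpha}\right]
\quad\text{and}\quad
\min_{K/p^2<k\le m}k\left[E_{\mathrm{stat}}+\left(\frac{\dem}{pk-\sqrt{Kk}}\right)^{\alpha}\right].
\]
These are the two functions of $k$ that are minimized in \cite[Section~3]{BDR}.

\section{Conclusion and Open Problems}

The dispersion theorem of~\cite{BDR} is a first-moment fact. A valid allocation holds at least
$\dem/(p+\rel)$ instances, and an upper bound on its energy then limits its dispersion. This
replaces the term $\sqrt{K'}$, which is about $\sqrt{\rel/2}$ for small $\rel$, by $\rel$.
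Independence enters only in the approximation ratios, through Lemma~\ref{lem}.

We have not considered integral loads, or the heuristics proposed for them in~\cite{BDR}. It would
be useful to know whether \eqref{eq.key} leads to sharper lower bounds in that case. Another
question is which analogue of Lemma~\ref{lem} holds when machines share overlapping causes of
failure, and whether homogeneous allocations then remain asymptotically optimal.

\end{document}
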